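\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\ran}{\operatorname{ran}}

\title{Deep Tanh Networks Pass a Single Saddle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Training from small initialization is widely pictured as a passage through a sequence of saddles, each producing a plateau that lengthens without bound as the initialization scale $\varepsilon$ vanishes. For deep networks with smooth non-homogeneous activations, the theory has stopped at the first plateau. We follow gradient descent on tanh networks of any depth $L\geq3$ through the rest of training, and prove that for generic targets there is no second one. With $r\geq3$ layers initialized at scale $\varepsilon$, the first plateau lasts $\Theta(\varepsilon^{-(r-2)})$ steps. With high probability, and unless the weights leave a prescribed ball, every layer then has all its singular values bounded below, and linear convergence to a nondegenerate local minimum begins within a number of steps that does not depend on $\varepsilon$. This holds for any hidden widths and output dimension of at least two, any small fixed step size, and population or large finite training sets. When all layers start small, an arbitrarily weak confining penalty removes the exception for large weights and admits scalar outputs. The proof shows that the orbit leaving the first saddle almost surely misses every other, by locating complex poles that cannot cancel along a training trajectory.
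\end{abstract}

\section{Introduction}

The loss curve of a network trained from small weights often resembles a staircase. The usual explanation is that the weights travel from one saddle to the next, and that the time spent at each saddle diverges as the initialization scale $\varepsilon$ tends to zero. This \emph{saddle-to-saddle} picture turns training into a greedy algorithm that adds one feature at a time. It has therefore become a standard account of simplicity bias and of the abrupt appearance of new abilities during training.

The picture originates in linear models. Deep linear networks learn the singular directions of a target in sequence \citep{Saxe2014}, and \citet{Li2021} and \citet{Jacot2021} proposed greedy low-rank algorithms as their small-initialization limit. The full sequence of saddles has been established for diagonal linear networks \citep{Berthier2023,Pesme2023} and for shallow ReLU networks on orthogonal inputs \citep{Boursier2022}. \citet{Kumar2025} follow homogeneous networks from the origin to the next critical point. Alternating Gradient Flows extends the description, conjecturally, to two-layer networks with a general activation vanishing at zero, including tanh \citep{Kunin2025}.

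For deep networks with smooth activations, the theory covers only the beginning of training. \citet{Rawal2026} proved that if $r\geq3$ layers start at scale $\varepsilon$, the first escape takes time $\Theta(\varepsilon^{-(r-2)})$ and proceeds along a rank-one channel. They call $r$ the critical depth. They ask whether the directions transverse to this channel suffer further critical-depth delays, and whether such delays and staged learning coexist when the output is a vector. The evidence is mixed. Structured targets produce later plateaus \citep{Saad1995,Abbe2023}, and smooth networks have many saddles inherited from narrower ones \citep{Fukumizu2000,Fukumizu2019}. On the other hand, \citet{Zhang2026} observe that rank-one weights are not invariant in a two-layer tanh network, so its later dynamics need not be saddle-to-saddle, and \citet{Chiefa2026} report a single plateau in a numerical study. This leaves a basic question: \emph{Once a deep nonlinear network has left its first saddle, how many more times must it wait?}

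General results on saddle avoidance do not answer it. Gradient descent avoids strict saddles from almost every starting point \citep{Lee2019}, but it may stay near them for a very long time \citep{Du2017}. As $\varepsilon\to0$, the trajectories collapse onto a thin family of orbits issuing from the first saddle, and an almost-everywhere statement says nothing about that family. In a linear network, the whole family runs into further saddles. To rule this out in a nonlinear network, one must control the dynamics at weights of order one, where expansions around the origin no longer apply.

Our approach comes from the theory of generic gradient systems \citep{Smale1961,Brunovsky1997}. If a connection between two saddles survives all perturbations of the target, then a certain infinite sum of network derivatives, taken along the connecting orbit, must cancel. We show that it cannot. \citet{Fefferman1994} and \citet{Vlacic2021} recovered the weights of a tanh network from its complex singularities. We use these singularities to isolate one step of training from all the others.

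The result is that the critical-depth delay is paid once. Take any continuous target and add an arbitrarily small random perturbation. Then the number of steps that gradient descent needs to come within distance $\alpha$ of a nondegenerate local minimum is, with high probability,
\begin{equation*}
\underbrace{\Theta\big(\varepsilon^{-(r-2)}\big)}_{\text{first plateau}}
\;+\;\underbrace{O(1)}_{\text{all later feature learning}}
\;+\;\underbrace{O\big(\log(1/\alpha)\big)}_{\text{linear convergence}},
\end{equation*}
where the last two terms do not depend on $\varepsilon$. For the plain squared loss with vector outputs, the only alternative is that the weights leave a ball of arbitrary prescribed radius. With a weak confining penalty and all layers small, there is no alternative, and the output may be scalar. Thus saddle-to-saddle dynamics is not the small-initialization limit of a deep tanh network on a generic target.

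Section~\ref{sec:setup} describes the model. Section~\ref{sec:poles} proves that network derivatives cannot cancel along an orbit. Section~\ref{sec:main} states and proves the single-plateau law, and Section~\ref{sec:discussion} discusses what it does and does not cover.

\section{Setup}\label{sec:setup}

Let $\sigma=\tanh$ and $L\geq3$. We consider the network
\begin{equation*}
f_W(x)=W_L\sigma\left(W_{L-1}\cdots\sigma(W_1x)\right),\qquad W_\ell\in\R^{n_\ell\times n_{\ell-1}},
\end{equation*}
with input dimension $n_0=d\geq2$, hidden widths $n_1,\dots,n_{L-1}\geq2$, and $n_L\geq1$ outputs. The pre-activations are $z_\ell=W_\ell h_{\ell-1}$, where $h_0=x$ and $h_\ell=\sigma(z_\ell)$. We regard them as functions of $x$ and put $\Delta_\ell\doteq\partial f/\partial z_\ell$. The derivative of $f_W$ in a weight direction $v$ is the function $Df_Wv$. Unmarked norms are Euclidean or Frobenius, and $e_j$ denotes a standard basis vector. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $\varepsilon$ or on the step number.

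Inputs lie in a closed ball $\mathcal X\subset\R^d$ centered at zero, and $\langle f,g\rangle_\mu\doteq\int f^\top g\,d\mu$. Training is by gradient descent with a fixed step size $\eta$:
\begin{equation*}
W(t+1)=W(t)-\eta\nabla\Ls(W(t)),\qquad
\Ls(W)=\frac12\int\|f_W-y\|^2\,d\mu_\varepsilon+\gamma\|W\|^{2L}.
\end{equation*}
The case $\gamma=0$ is the plain squared loss. A positive $\gamma$ keeps the weights bounded. We use a high power because ordinary weight decay turns the origin into a local minimum, so that no escape occurs at all.

\begin{assumption}\label{ass:data}
The data satisfy the following conditions.
\begin{enumerate}[label=\alph*.]
\item The $\mu_\varepsilon$ are probability measures on $\mathcal X$ that converge weakly, as $\varepsilon\to0$, to a population law $\mu_0=\mu$ whose support has nonempty interior.
\item The target is $y=y_\star+\xi$ with $\xi=\sum_{k\geq1}\beta_k\phi_k$, where the $\beta_k$ are independent standard Gaussians. The functions $y_\star,\phi_k:\mathcal X\to\R^{n_L}$ are continuous, $\sum_k\|\phi_k\|_\infty<\infty$, and the uniformly closed span of the $\phi_k$ contains every odd continuous function.
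\end{enumerate}
\end{assumption}

Condition a allows $\mu_\varepsilon=\mu$. It also allows the empirical measures of almost every i.i.d.\ sample whose size tends to infinity, however slowly. In condition b, $y_\star$ is arbitrary and $\xi$ may be as small as we like. For example, $\xi$ can be a teacher with countably many modes $\phi_k=c_k\sigma(v_k^\top x)e_{i_k}$, where the $c_k>0$ are summable and the $v_k$ attached to each output are dense in the unit ball. The span condition then holds because every odd Taylor coefficient of $\tanh$ is nonzero. We use the assumption through the following consequence:
\begin{equation}\label{eq:total}
G:\R^d\to\R^{n_L}\text{ odd and real analytic},\quad \langle G,\phi_k\rangle_\mu=0\text{ for all }k
\quad\Longrightarrow\quad G=0.
\end{equation}
Indeed, such a $G$ is orthogonal to itself, so it vanishes on an open set.

\begin{assumption}\label{ass:init}
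For some $3\leq r\leq L$, the initial weights are
$W(0)=(\varepsilon\bar W_1,\dots,\varepsilon\bar W_r,\bar W_{r+1},\dots,\bar W_L)$,
where $\bar W$ has a Lebesgue density and is independent of $y$. If $\gamma>0$, then $r=L$.
\end{assumption}

We write $W=(U,V)$, where $U=(W_1,\dots,W_r)$ collects the bottleneck layers, and similarly $\bar W=(\bar U,\bar V)$. A \emph{strict saddle} is a critical point whose Hessian has a negative eigenvalue.

We use two published results on gradient dynamics. First, a bounded gradient trajectory of a real-analytic function converges. So does a bounded gradient descent sequence along which the function decreases by at least a fixed multiple of $\|\nabla\Ls(W(t))\|^2$ at each step \citep{Absil2005}. Second, for a smooth diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep{Lee2019}.

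\section{Pole Separation}\label{sec:poles}

A change of target acts on step $t$ of training through the functions $Df_{W(t)}v$. In a linear network these are linear functions at every step, so the effects of different steps can cancel. This section shows that in a tanh network they cannot. Its first three results are variants of known facts about a single network, and they hold for arbitrary positive widths. The clustering of poles is the method of \citet{Fefferman1994} and \citet{Vlacic2021}. Injectivity of $Df_W$ is due to \citet{Fukumizu1996} for shallow networks and to \citet{Grohs2026} for deep ones. We prove the local forms that we need, and then pass to infinite orbits in Theorem~\ref{thm:nocancel}.

The poles of $\sigma$ are simple and form the set $\ii\pi(\Z+\frac12)$.

\begin{lemma}\label{lem:local}
Let $D\supset\R$ be a connected open subset of the Riemann sphere. Let $z_1,\dots,z_m$ be meromorphic on $D$, real on $\R$, and distinct up to sign, and suppose that one of them has a pole at $s_0\in D$. For each $j$, let $g_{j0},g_{j1},g_{j2}$ be meromorphic on $D$ and not all zero. Then $\sum_{j,k}g_{jk}\sigma^{(k)}(z_j)$ has a pole in every punctured neighborhood of $s_0$.
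\end{lemma}

\begin{proof}
Relabel so that $z_1$ has a pole of the highest order $q$ at $s_0$ and, among such functions, a leading coefficient of largest modulus. Choose a local coordinate $v$ with $z_1=\ii\pi v^{-q}$. For large real $u$, let $F_j(u)$ be the value of $z_j/(\ii\pi)$ at $v=u^{-1/q}$. This is a convergent Laurent series in $u^{-1/q}$, and $F_j(u)=c_ju+O(u^{1-1/q})$ with $|c_j|\leq1$. The point $s_n$ given by $u=n+\frac12$ is a simple pole of $\sigma(z_1)$. It is a pole of $\sigma(z_j)$ exactly when $n$ belongs to
\begin{equation*}
E_j\doteq\left\{n:F_j(n+\tfrac12)\in\Z+\tfrac12\right\}.
\end{equation*}

Suppose that $j\neq1$ and $E_j$ has positive upper density. Then, for some integer $b\geq1$, both $n$ and $n+b$ lie in $E_j$ infinitely often. At these points $F_j(u+b)-F_j(u)$ is an integer and tends to $c_jb$. It therefore equals $c_jb$ infinitely often, and $c_j$ is rational. If $F_j(u)-c_ju$ had a leading nonconstant term $au^\alpha$, we would have $F_j(u+b)-F_j(u)-c_jb\sim a\alpha bu^{\alpha-1}\neq0$. Hence $F_j(u)-c_ju$ is a constant $c'$, which is real because $E_j$ is nonempty. Thus $z_j=c_jz_1+\ii\pi c'$ on $D$, and evaluating on $\R$ gives $c'=0$. Since $z_j\neq\pm z_1$, we have $|c_j|<1$. If the denominator of $c_j$ divides $n$, then $F_j(n+\frac12)\in\Z+c_j/2$, so $n\notin E_j$.

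Consequently, infinitely many multiples of the product of these denominators avoid every $E_j$ with $j\neq1$. For large such $n$, each nonzero $g_{jk}$ is finite and nonzero at $s_n$. The sum then has a pole of order $k+1$ at $s_n$, where $k$ is the largest index with $g_{1k}\neq0$.
\end{proof}

Let $\mathcal H_0$ be the space of linear forms on $\R^d$, and let $\mathcal H_\ell$ be the real span of $\{\sigma(z):z\in\mathcal H_{\ell-1}\}$. Let $\mathcal A_\ell$ be the algebra generated by the constants and $\mathcal H_0,\dots,\mathcal H_\ell$. Pre-activations in layer $\ell$ lie in $\mathcal H_{\ell-1}$, and their weight derivatives lie in $\mathcal A_{\ell-1}$.

We continue these functions along a line $x=x_0+sv$ with $x_0,v\in\R^d$ and $s\in\CC$. Given finitely many networks, put $D_0=\CC$. Obtain $D_\ell$ from $D_{\ell-1}$ by deleting the points at which some pre-activation in layer $\ell$ equals a pole of $\sigma$. The deleted set is closed and discrete in $D_{\ell-1}$. Hence $D_\ell$ is open, contains $\R$, and has countable complement, so it is connected. The elements of $\mathcal A_\ell$ built from these networks are meromorphic on $D_{\ell-1}$ and holomorphic on $D_\ell$.

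\begin{lemma}\label{lem:indep}
Let $z_1,\dots,z_m\in\mathcal H_{\ell-1}$ be nonzero and distinct up to sign. Then the functions $1$ and $\sigma^{(k)}(z_j)$, for $1\leq j\leq m$ and $0\leq k\leq2$, are linearly independent over $\mathcal A_{\ell-1}$.
\end{lemma}

\begin{proof}
Consider $G=\sum_{j,k}g_{jk}\sigma^{(k)}(z_j)$ with coefficients in $\mathcal A_{\ell-1}$, not all zero, and discard each $j$ whose coefficients all vanish. Represent the functions involved by one finite network whose pre-activations in each layer are nonzero and distinct up to sign. By analyticity, there is a line through the origin on which they remain so and on which the nonzero coefficients remain nonzero.

We claim that every such $G$ has a pole in $D_{\ell-1}$. For $\ell=1$, apply Lemma~\ref{lem:local} at $s_0=\infty$. For $\ell>1$, the function $z_1$ is a sum of the same kind one layer lower. By induction it has a pole $s_0\in D_{\ell-2}$. Apply Lemma~\ref{lem:local} on $D_{\ell-2}$, noting that a punctured neighborhood of $s_0$ lies in $D_{\ell-1}$. This proves the claim. The coefficient of $1$ in a linear relation is holomorphic on $D_{\ell-1}$, so it cannot cancel $G$.
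\end{proof}

We call $W$ \emph{irreducible} if the pre-activations in each hidden layer are nonzero and distinct up to sign, and $W_2,\dots,W_L$ have no zero column. By Lemma~\ref{lem:indep}, the first condition says that the rows of each of $W_1,\dots,W_{L-1}$ are nonzero and distinct up to sign. The irreducible weights therefore form an open set.

\begin{proposition}\label{prop:tangent}
If $W$ is irreducible, then $Df_W$ is injective. Moreover, let $1\leq\ell<L$, let $b,b'\in\R^{n_{\ell+1}}$ with $b\neq0$, and let $0\neq g\in\mathcal A_{\ell-1}$. Then $\Delta_{\ell+1}\varphi\notin\ran Df_W$ in each of the following cases:
\begin{enumerate}[label=\alph*.]
\item $\varphi=b\,\sigma(z)$, where $z\in\mathcal H_{\ell-1}$ is nonzero and differs from every $\pm z_{\ell,j}$;
\item $\varphi=bg$;
\item $\varphi=bg\,\sigma'(z_{\ell,j})$, where $b$ is not parallel to $W_{\ell+1}e_j$;
\item $\varphi=bg^2\sigma''(z_{\ell,j})+b'g\,\sigma'(z_{\ell,j})$.
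\end{enumerate}
\end{proposition}

\begin{proof}
We have $Df_Wv+\Delta_{\ell+1}\varphi=\dot z_L$, where $\dot z_1=v_1x$ and
\begin{equation*}
\dot z_{k+1}=v_{k+1}\sigma(z_k)+\sum_j(W_{k+1}e_j)\,\dot z_{k,j}\,\sigma'(z_{k,j})+\mathbf 1_{k=\ell}\,\varphi .
\end{equation*}
The entries of $\dot z_k$ lie in $\mathcal A_{k-1}$. When the last term is absent, Lemma~\ref{lem:indep} shows that $\dot z_{k+1}=0$ forces $v_{k+1}=0$ and $\dot z_k=0$. Taking $\varphi=0$ proves injectivity. In the other cases, $\dot z_L=0$ gives $\dot z_{\ell+1}=0$. This contradicts Lemma~\ref{lem:indep}, because the coefficient of $\sigma(z)$, $1$, $\sigma'(z_{\ell,j})$ or $\sigma''(z_{\ell,j})$, respectively, is nonzero.
\end{proof}

We now turn to an entire orbit. Fix an integer $K\geq2$, and let $G^\flat$ denote a function $G$ minus its Taylor polynomial of degree $K$ at $x=0$. The network depends on $x$ only through $W_1x$, and for bounded weights it is holomorphic in that argument on a fixed complex ball. Hence
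\begin{equation}\label{eq:flat}
\big\|D_W^jf_W^\flat(x)\big\|\lesssim\|W_1\|^{K+1-j},\qquad j=1,2,
\end{equation}
for bounded $W$, bounded $x\in\CC^d$, and sufficiently small $W_1$.

\begin{theorem}[No cancellation along an orbit]\label{thm:nocancel}
Let $I$ be $\Z$ or a half-line $\{t\in\Z:t<t_+\}$. Let $(W(t))_{t\in I}$ be bounded weights and $(\psi(t))_{t\in I}$ be weight directions. Assume that $W_1(t)\to0$ as $t\to-\infty$ and that $\sum_{t\in I,\,t\leq0}\|W_1(t)\|^K\|\psi(t)\|<\infty$. If $I=\Z$, assume also that $W(t)\to W(\infty)$ as $t\to\infty$ and that $\sum_{t\geq0}\|\psi(t)\|<\infty$. Suppose that some $n\in I$ satisfies the following conditions:
\begin{enumerate}[label=\alph*.]
\item $W(n)$ is irreducible, $W_2(n),\dots,W_{L-1}(n)$ have no zero entry, and $\psi(n)\neq0$;
\item $\|W_1(t)\|\neq\|W_1(n)\|$ for every $t\neq n$;
\item if $I=\Z$, no row of $W_1(n)$ is parallel to a nonzero row of $W_1(\infty)$.
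\end{enumerate}
Then $M\doteq\sum_{t\in I}\big(Df_{W(t)}\psi(t)\big)^\flat$ is odd and real analytic on $\R^d$, and it is not a polynomial.
\end{theorem}

\begin{proof}
We find a complex input at which step $n$ is singular and both tails of the sum are holomorphic. Put $G_t\doteq Df_{W(t)}\psi(t)$, so that $G_n\neq0$ by Proposition~\ref{prop:tangent}. Say that $W$ is \emph{regular} at $x\in\CC^d$ if its forward pass meets no pole of $\sigma$. This is an open condition on $(W,x)$. If $I\neq\Z$, set $W(\infty)=0$.

On a compact set of inputs where $W(\infty)$ is regular, all but finitely many $W(t)$ are regular. The corresponding $G_t^\flat$ have summable uniform bounds, by \eqref{eq:flat} and the two summability hypotheses. In particular, $M$ is odd and real analytic.

Next, no pre-activation of $W(n)$ in layer $L-1$ agrees up to sign with one of $W(t)$ in that layer, for $t\neq n$. Otherwise, Lemma~\ref{lem:indep} and the absence of zero entries would show that every pre-activation of $W(n)$ in layer $L-2$ occurs, up to sign, in $W(t)$. Descending through the layers, $W_1(t)$ would be a signed row permutation of $W_1(n)$, contrary to b.

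We now choose the line. Let $w$ be a longest row of $W_1(n)$. For $x_0\in\R^d$, put
\begin{equation*}
v\doteq w/\|w\|^2,\qquad s_0\doteq\ii\pi/2-w^\top x_0,\qquad x_*\doteq x_0+s_0v .
\end{equation*}
Then $w^\top x_*=\ii\pi/2$. Every other row $w'$ of $W_1(n)$ has $|\operatorname{Im}w'^\top x_*|<\pi/2$, since $w'\neq\pm w$. Thus every second-layer pre-activation of $W(n)$ has a pole at $s_0$ on the line $x_0+sv$.

By c, there is $\zeta\perp w$ that is orthogonal to no nonzero row of $W_1(\infty)$. If $x_0$ is a large multiple of $\zeta$, each first-layer output of $W(\infty)$ at $x_*$ is either zero or close to $\pm1$. The later layers are regular near any real vector, so $W(\infty)$ is regular at $x_*$. This persists under a small change of $x_0$. By analyticity, we may therefore also require that $G_n(x_0)\neq0$, and that the countably many pre-activations of the $W(t)$ that are distinct up to sign remain so on the line.

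Suppose that $M$ is a polynomial. The set of $s$ at which $W(\infty)$ and all the $W(t)$ are regular is open and has countable complement. It is therefore connected, and the series equals the polynomial throughout it. Choose a small disc $\mathcal N$ about $s_0$, and a finite set $F\ni n$ such that the terms outside $F$ sum to a holomorphic function on $\mathcal N$. Then $\sum_{t\in F}G_t$ extends holomorphically to $\mathcal N$.

Form the domains $D_\ell$ for the networks indexed by $F$. For $2\leq\ell\leq L-1$, every pre-activation of $W(n)$ in layer $\ell$ has a pole in $\mathcal N\cap D_{\ell-2}$. We have seen this for $\ell=2$, and Lemma~\ref{lem:local} carries it from each layer to the next. Grouping the pre-activations of layer $L-1$ that agree up to sign on the line gives
\begin{equation*}
\sum_{t\in F}G_t=\sum_z\big(g_{z0}\,\sigma(z)+g_{z1}\,\sigma'(z)\big),
\end{equation*}
with coefficients meromorphic on $D_{L-3}$. Each unit of $W(n)$ is alone in its group. Since $G_n(x_0)\neq0$, one of these units has a nonzero coefficient in some output coordinate. Apply Lemma~\ref{lem:local} to that coordinate, at a pole of this unit's pre-activation in $\mathcal N\cap D_{L-3}$. It gives a pole of $\sum_{t\in F}G_t$ in $\mathcal N$, a contradiction.
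\end{proof}

\section{A Single Plateau}\label{sec:main}

\subsection{Plateau Law}

We can now describe the whole training trajectory. The essential point in the following statement is that $T$ does not depend on $\varepsilon$.

\begin{theorem}[Single-plateau law]\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and \ref{ass:init} hold, and that $n_L\geq2$ or $\gamma>0$. Fix $R,\delta>0$. There is $\eta_0>0$ such that, for every $0<\eta\leq\eta_0$, there are $T<\infty$ and $\varepsilon_0>0$ with the following property. For each $0<\varepsilon<\varepsilon_0$, with probability at least $1-\delta$ over $y$ and $\bar W$, there is a step $\tau$ with
\begin{equation*}
T^{-1}\varepsilon^{-(r-2)}\leq\tau\leq T\varepsilon^{-(r-2)}
\end{equation*}
such that either $\|W(t)\|>R$ for some $t\leq\tau+T$, or all of the following hold:
\begin{enumerate}[label=\alph*.]
\item \emph{(Plateau.)} $\|U(t)\|\leq\delta$ for all $t\leq\tau-T$.
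\item \emph{(Full rank.)} Every singular value of every $W_\ell(\tau)$ is at least $1/T$.
\item \emph{(Convergence.)} There is a local minimum $W^*$ of $\Ls$ with $\nabla^2\Ls(W^*)\succeq T^{-1}I$ and
\begin{equation*}
\|W(t)-W^*\|\leq\delta\,(1-\eta/T)^{\,t-\tau-T}\qquad\text{for all }t\geq\tau+T.
\end{equation*}
\end{enumerate}
If $\gamma>0$, the alternative $\|W(t)\|>R$ can be omitted. In the remaining case $n_L=1$ and $\gamma=0$, the statement holds with c omitted.
\end{theorem}

On the timescale $\varepsilon^{-(r-2)}$, the loss curve is therefore a single step. Shrinking the initialization postpones learning, but everything between the plateau and the final linear convergence takes at most $2T$ steps. The network still passes through the rank-one channel found by \citet{Rawal2026}. By part b, however, once that channel has size of order one, so does every transverse singular direction.

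The contrast with linear networks is sharp. There, the weights that use only one direction in each hidden layer form an invariant subspace. The other directions are still small when the first has been learned, and they need a further plateau to grow. The theorem shows that a tanh network on a generic target has no invariant structure, of this or any other kind, that leads it to a second saddle.

The proof studies the limit of the trajectory as seen from its escape time. We must show that this limiting orbit does not end at a saddle. We first reduce the problem to strict saddles.

\subsection{Critical Points}\label{subsec:critical}

In this subsection, $\Ls$ is the population loss.

\begin{proposition}\label{prop:landscape}
Suppose that $n_L\geq2$ or $\gamma>0$. Almost surely, every critical point $W$ with $f_W\neq0$ is a strict saddle or has positive definite Hessian.
\end{proposition}

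The role of the second output comes from \citet{Fukumizu2019}, who showed that duplicating a unit creates negative curvature when a certain mixed derivative is nonzero. The effect of penalties on nondegeneracy was studied by \citet{Bottman2023}. We obtain the required nonvanishing from a form of Sard's theorem.

\begin{lemma}\label{lem:sard}
On an open set $\Omega\subset\R^p$, let $\Psi(u)=\Psi_0(u)+\big(\langle y,G_i(u)\rangle_\mu\big)_{i\leq q}$. Suppose that $\Psi_0$ and $(u,x)\mapsto G_i(u)(x)$ are smooth and deterministic, and that for every $u$ the functions $G_i(u)$ are odd, real analytic and linearly independent. Then, almost surely, $D\Psi$ has rank $q$ at every zero of $\Psi$.
\end{lemma}

\begin{proof}
By \eqref{eq:total}, the vectors $\partial\Psi(u)/\partial\beta_k$ span $\R^q$. Cover $\Omega$ by countably many open sets on each of which a fixed finite collection of these vectors spans. On one such set, condition on the other coefficients. Then $\Psi$ is a submersion in $u$ and the chosen coefficients, so its zero set is a manifold. By Sard's theorem, almost every value of the chosen coefficients is a regular value of the projection from this manifold. At such a value, $D\Psi$ is onto at every zero.
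\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:landscape}]
We apply Lemma~\ref{lem:sard} to finitely many maps, indexed by narrower architectures and choices of units, and we discard the exceptional events.

Let $W$ be a critical point with $f_W\neq0$. In each hidden layer, choose one representative from each class of nonzero pre-activations that agree up to sign, and collect them in a vector $\tilde z_\ell$. Then $z_\ell=S_\ell\tilde z_\ell$, where each row of $S_\ell$ is zero or a signed basis vector, and $\sigma(S_\ell u)=S_\ell\sigma(u)$. Take $S_\ell=I$ for $\ell=0$, for $\ell=L$, and whenever no unit is removed. Define
\begin{equation*}
S_\ell^+\doteq(S_\ell^\top S_\ell)^{-1}S_\ell^\top,\qquad
\tilde W_\ell\doteq S_\ell^+W_\ell S_{\ell-1},\qquad
\iota(X)_\ell\doteq W_\ell+S_\ell(X_\ell-\tilde W_\ell)S_{\ell-1}^+ .
\end{equation*}
The entries of $\sigma(\tilde z_{\ell-1})$ are linearly independent by Lemma~\ref{lem:indep}, and so are those of $x$. Hence $W_\ell S_{\ell-1}=S_\ell\tilde W_\ell$, and so $\iota(X)_\ell S_{\ell-1}=S_\ell X_\ell$. The affine map $\iota$ therefore satisfies $\iota(\tilde W)=W$ and $f_{\iota(X)}=f_X$. Write $H\doteq\nabla^2\Ls(W)$.

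\emph{The case $\gamma=0$.} Suppose that $H\succeq0$. Then $\tilde W$ is also a critical point with positive semidefinite Hessian in its own architecture. At such a point, any direction along which the loss is constant lies in the kernel of the Hessian.

Call a hidden unit of $\tilde W$ idle if no path of nonzero weights joins it to an output. The other units form an irreducible network $X$, with $p$ parameters, that computes the same function. Suppose that layer $\ell$ has an idle unit. Its pre-activation is a function $z(X,u)$, where $u$ lists the incoming weights of all idle units. Let $c$ be the weight, currently zero, from this unit to a non-idle unit $i$ of layer $\ell+1$. Then $\partial_cf=\Delta_{\ell+1}e_i\,\sigma(z)$, with $\Delta_{\ell+1}$ computed in the network $X$. By Proposition~\ref{prop:tangent}a, Lemma~\ref{lem:sard} applies to
\begin{equation*}
\Psi(X,u)=(\nabla_X\Ls,\ \partial_c\Ls)\in\R^{p+1}
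\end{equation*}
on the open set where the hypotheses of that part hold. The map $\Psi$ vanishes at our point. The loss does not depend on $u$, so $\partial_u\Psi=0$ there. Thus $D\Psi$ has rank at most $p$, a contradiction. Hence $\tilde W$ has no idle unit and is irreducible.

If no unit was removed in forming $\tilde W$, then Lemma~\ref{lem:sard} applied to $\nabla\Ls$ shows that $H$ is nonsingular, and we are done. Otherwise, let $\ell$ be the highest layer from which a unit was removed. Then $\Delta_{\ell+1}$ is the same for $W$ and $\tilde W$. Let $g$ be the output of a representative unit in layer $\ell-1$, or $g=x_1$ if $\ell=1$. There are two possibilities.
\begin{itemize}
\item Some $z_{\ell,j}$ is zero. Put $\nu=e_j$, $b=e_1$ and $\varphi=bg$.
\item Some $z_{\ell,j}=\pm z_{\ell,k}\neq0$ with $j\neq k$. Put $\nu=e_j\mp e_k$. Since $n_{\ell+1}\geq2$, we can choose $b\in\{e_1,e_2\}$ not parallel to the column of $\tilde W_{\ell+1}$ belonging to this class. Put $\varphi=bg\,\sigma'(z_{\ell,j})$.
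\end{itemize}
In both cases, $f$ is constant along the direction that adds $b\nu^\top$ to $W_{\ell+1}$, so this direction lies in $\ker H$. The mixed derivative of $f$ in this direction and in the weight from $g$ to unit $j$ equals $\Delta_{\ell+1}\varphi$. Hence $\langle f-y,\Delta_{\ell+1}\varphi\rangle_\mu=0$. Together with criticality, this gives $p+1$ equations in the $p$ parameters of $\tilde W$. By Proposition~\ref{prop:tangent}b,c and Lemma~\ref{lem:sard}, they have no solution.

\emph{The case $\gamma>0$.} We show that $H$ is nonsingular. With $\kappa\doteq2L\gamma\|W\|^{2L-2}>0$, criticality reads
\begin{equation*}
\kappa W_\ell=\int\Delta_\ell^\top(y-f)\,h_{\ell-1}^\top\,d\mu .
\end{equation*}
The rows of $W_\ell$ therefore lie in $\ran S_{\ell-1}$. It follows that $\iota(X)_\ell=S_\ell X_\ell S_{\ell-1}^+$, which is one of finitely many linear maps. It also follows, by backward induction, that $\Delta_\ell=\tilde\Delta_\ell S_\ell^+$. If a column of $\tilde W_{\ell+1}$ vanished, so would the corresponding columns of $\Delta_\ell$, and hence the corresponding rows of $W_\ell$. This is impossible, so $\tilde W$ is irreducible. By Lemma~\ref{lem:sard}, the Hessian of $\Ls\circ\iota$ at $\tilde W$ is nonsingular.

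The vectors $\nu$ of the two kinds above, now taken in any hidden layer $\ell$, span $(\ran S_\ell)^\perp$. The reflection $O$ in such a vector is a signed permutation. Hence $(W_\ell,W_{\ell+1})\mapsto(OW_\ell,W_{\ell+1}O)$ is an orthogonal symmetry of $\Ls$ that fixes $W$. The common fixed space of these symmetries is $\ran\iota$. Suppose that $Hv=0$ with $v\neq0$. Then $v\notin\ran\iota$, so some symmetry moves $v$. Subtracting its image, we may assume that $v_\ell=\nu u^\top$, $v_{\ell+1}=b\nu^\top$, and all other blocks vanish.

Put $g=u^\top h_{\ell-1}$. Along $W+sv$ we have $z_{\ell+1}=(W_{\ell+1}+sb\nu^\top)\sigma(z_\ell+sg\nu)$. Differentiating gives $Df_Wv=0$ and $D^2f_W[v,v]=\tilde\Delta_{\ell+1}S_{\ell+1}^+\varphi$, where
\begin{equation*}
\varphi=2bg\qquad\text{or}\qquad
\varphi=2(W_{\ell+1}e_j)\,g^2\sigma''(z_{\ell,j})+4bg\,\sigma'(z_{\ell,j}),
\end{equation*}
according to the kind of $\nu$. In the second case, $S_{\ell+1}^+W_{\ell+1}e_j$ is a nonzero multiple of a column of $\tilde W_{\ell+1}$. Since $v\perp W$,
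\begin{equation*}
0=\langle v,Hv\rangle=\kappa\|v\|^2+\langle f-y,D^2f_W[v,v]\rangle_\mu ,
\end{equation*}
so $D^2f_W[v,v]\neq0$. By Proposition~\ref{prop:tangent}b,d, this function lies outside $\ran Df_{\tilde W}$. Lemma~\ref{lem:sard} thus applies, on the open set where this independence holds, to
\begin{equation*}
\Psi(X,v)=\big(\nabla(\Ls\circ\iota)(X),\ \langle v,\nabla^2\Ls(\iota(X))v\rangle\big).
\end{equation*}
At $(\tilde W,v)$, both $\Psi$ and $\partial_v\Psi=(0,2Hv)$ vanish. So $D\Psi$ is not onto, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We split the target into two independent parts. The first contains its low moments and determines the escape. The second is nearly invisible during the plateau, and we use it to steer the orbit afterward.

Choose $Y$ with $\Pr(\|y\|_\infty>Y)\leq\delta/2$. If $\gamma>0$, enlarge $R$ so that $\gamma R^{2L}\geq Y^2/2$. Choose $\eta_0\leq1$ such that
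\begin{equation}\label{eq:step}
\eta_0\|\nabla\Ls(W)\|\leq1,\qquad\eta_0\|\nabla^2\Ls(W)\|_{\op}\leq\tfrac12\qquad\text{for }\|W\|\leq R+1,
\end{equation}
for every input law on $\mathcal X$ and every target bounded by $Y+1$. Fix $\eta\leq\eta_0$, and set
\begin{equation*}
N\doteq r^r,\qquad K\doteq N+r-1 .
\end{equation*}

Let $(p_i)$ be a basis of the odd polynomial maps $\R^d\to\R^{n_L}$ of degree at most $K$. For $\varepsilon\geq0$, define
\begin{gather*}
m_\varepsilon(\phi)\doteq\big(\langle\phi,p_i\rangle_{\mu_\varepsilon}\big)_i,\qquad
\Sigma_\varepsilon\doteq\sum_km_\varepsilon(\phi_k)m_\varepsilon(\phi_k)^\top,\\
\Pi_\varepsilon\phi\doteq\sum_k\phi_k\,m_\varepsilon(\phi_k)^\top\Sigma_\varepsilon^{-1}m_\varepsilon(\phi).
\end{gather*}
The matrix $\Sigma_0$ is invertible by \eqref{eq:total}. So $\Pi_\varepsilon$ is defined for small $\varepsilon$, and $\Pi_\varepsilon\phi\to\Pi_0\phi$ uniformly for each continuous $\phi$. Call a continuous function $\chi$ \emph{flat} for $\mu_\varepsilon$ if $m_\varepsilon(\chi)=0$. Every $(I-\Pi_\varepsilon)\phi$ is flat. Adding a flat $\chi$ to the target changes the loss by a constant minus $\langle\chi,f_W^\flat\rangle_{\mu_\varepsilon}$, which is controlled by \eqref{eq:flat}.

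The jointly Gaussian variables $m_\varepsilon(\xi)$ and $(I-\Pi_\varepsilon)\xi$ are uncorrelated, and hence independent. Let $\xi'$ be an independent copy of $\xi$. Without changing its law, we may take the target at scale $\varepsilon$ to be
\begin{equation}\label{eq:split}
\bar y_\varepsilon+\chi_\varepsilon,\qquad
\bar y_\varepsilon\doteq y_\star+\Pi_\varepsilon\xi',\qquad
\chi_\varepsilon\doteq(I-\Pi_\varepsilon)\xi .
\end{equation}
Until the final argument we condition on $(\xi',\bar W)$. Constants may depend on this pair and on $\eta$.

Near $U=0$, with $V$ and the target bounded, Taylor expansion gives
\begin{equation}\label{eq:taylor}
\Ls(W)=\Ls(0)-\Big\langle\int yx^\top d\mu_\varepsilon,\ W_L\cdots W_1\Big\rangle+O\big(\|U\|^{r+2}\big).
\end{equation}
The remainder loses at most one power of $\|U\|$ with each derivative. The escape is thus governed by
\begin{equation*}
\lambda_\varepsilon(U)\doteq\langle\Gamma_\varepsilon,W_r\cdots W_1\rangle,\qquad
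\Gamma_\varepsilon\doteq(\bar W_L\cdots\bar W_{r+1})^\top\int\bar y_\varepsilon x^\top d\mu_\varepsilon ,
\end{equation*}
where an empty product is the identity. The matrix $\int\bar y_0x^\top d\mu$ is a nondegenerate Gaussian. Almost surely, therefore, the top singular value $s_1$ of $\Gamma_0$ is positive and simple.

The next two lemmas describe the first escape. They adapt the analyses of \citet{Jacot2021} and \citet{Rawal2026} to discrete time. We write $\nabla_S$ for the gradient on the unit sphere.

\begin{lemma}\label{lem:multilinear}
Almost surely, the solution of $dU/ds=\nabla\lambda_0(U)$ starting from $\bar U$ blows up at a finite time $s_*$. Its direction converges to a maximizer
\begin{equation*}
\omega_*=\big(r^{-1/2}a_\ell a_{\ell-1}^\top\big)_{\ell\leq r}
\end{equation*}
of $\lambda_0$ on the unit sphere, where the $a_\ell$ are unit vectors and $\lambda_0(\omega_*)=s_1r^{-r/2}$. For $1\leq\ell\leq\min(r,L-1)$, the entries of $a_\ell$ are nonzero and distinct in absolute value. On a neighborhood of $\omega_*$ in the sphere, uniformly for small $\varepsilon$,
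\begin{equation}\label{eq:PL}
\|\nabla_S\lambda_\varepsilon(\omega)\|^2\asymp\max_{\|\omega'\|=1}\lambda_\varepsilon(\omega')-\lambda_\varepsilon(\omega).
\end{equation}
\end{lemma}

\begin{proof}
We have $d\|U\|^2/ds=2r\lambda_0$ and $d\lambda_0/ds=\|\nabla\lambda_0\|^2$. The points of a ball about zero whose forward orbits keep $\lambda_0\leq0$ therefore form a bounded forward-invariant set. The flow preserves volume, because $\lambda_0$ is harmonic. By Poincar\'e recurrence, almost every point of this set is recurrent, and hence critical. The critical points form a null set, so $\lambda_0$ almost surely becomes positive.

In the time $ds'=\|U\|^{r-2}ds$, the direction $\omega$ follows $\nabla_S\lambda_0$, and $d\log\|U\|/ds'=r\lambda_0(\omega)$. Thus $\omega$ converges to a critical point $\omega_*$ of positive value, and $U$ blows up at a finite value of $s$. By saddle avoidance for the time-one map on the sphere, the Hessian at $\omega_*$ is almost surely negative semidefinite.

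We classify such points. Here $\nabla\lambda_0=\kappa\omega_*$ with $\kappa>0$, and the spherical Hessian is the restriction of the Hessian of $\lambda_0-\frac\kappa2\|U\|^2$ to the tangent space. The identity $W_{\ell+1}^\top\nabla_{W_{\ell+1}}\lambda_0=(\nabla_{W_\ell}\lambda_0)W_\ell^\top$ gives $W_{\ell+1}^\top W_{\ell+1}=W_\ell W_\ell^\top$. Hence $W_\ell=\sum_i\varrho_ia_{\ell,i}a_{\ell-1,i}^\top$ with $\varrho_i>0$ and orthonormal frames $(a_{\ell,i})_i$. The equations for $W_1$ and $W_r$ say that $(a_{r,i},a_{0,i})$ is a singular pair of $\Gamma_0$ with value $\kappa\varrho_i^{2-r}$. In the variables $\varrho_i$ the Hessian is $r(r-2)\kappa I\succ0$. So there can be only one term, with $\varrho=r^{-1/2}$ and some singular value $\bar s$.

In bases beginning with the vectors $a_\ell$, write $\Gamma_0=\operatorname{diag}(\bar s,\Gamma_\perp)$. A tangent vector has blocks $\left(\begin{smallmatrix}\alpha_\ell&b_\ell^\top\\c_\ell&X_\ell\end{smallmatrix}\right)$ with $\sum_\ell\alpha_\ell=0$. The quadratic term of $\lambda_0-\frac\kappa2\|U\|^2$ is $\varrho^{r-2}$ times
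\begin{equation*}
c_r^\top\Gamma_\perp b_1-\frac{\bar s}2\Big(\|b_1\|^2+\|c_r\|^2+2\sum_\ell\alpha_\ell^2+\sum_{\ell<r}\|b_{\ell+1}-c_\ell\|^2+\sum_\ell\|X_\ell\|^2\Big).
\end{equation*}
This is nonpositive only if $\bar s=s_1$. Its kernel is then exactly the tangent space of the manifold of maximizers, which is obtained by varying $a_1,\dots,a_{r-1}$. The same holds uniformly for $\Gamma_\varepsilon$ near $\Gamma_0$. Both sides of \eqref{eq:PL} are therefore comparable to the squared distance from that manifold.

Finally, for orthogonal $O$, the map $(\bar W_\ell,\bar W_{\ell+1})\mapsto(O\bar W_\ell,\bar W_{\ell+1}O^\top)$ preserves Lebesgue measure and replaces $\pm a_\ell$ by $\pm Oa_\ell$. Averaging over $O$ shows that $\pm a_\ell$ almost surely avoids any given null set of the sphere.
\end{proof}

Let $\hat W_\varepsilon=(\hat U,\hat V)$ be the \emph{reference orbit}, obtained by training on $\bar y_\varepsilon$ alone. Put $\rho_t\doteq\|\hat U(t)\|$ and $\omega_t\doteq\hat U(t)/\rho_t$.

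\begin{lemma}\label{lem:reference}
There is $\vartheta>0$ such that, for small $\varepsilon$, the first step $\tau_\varepsilon$ with $\rho_t\geq\vartheta$ satisfies $\tau_\varepsilon\asymp\varepsilon^{-(r-2)}$. For $t\leq\tau_\varepsilon$, we have $\rho_t\leq2\vartheta$ and $\|\hat V(t)-\bar V\|\lesssim\rho_t^2$. There is $t_1\leq\tau_\varepsilon$ such that $\rho_t\asymp\varepsilon$ for $t\leq t_1$ and
\begin{equation}\label{eq:growth}
1+\eta s_1r^{-r/2}\rho_t^{r-2}\leq\frac{\rho_{t+1}}{\rho_t}\leq2\qquad(t_1\leq t<\tau_\varepsilon).
\end{equation}
Moreover, there is a constant $C$ such that, for each fixed $j\geq0$ and $t=\tau_\varepsilon-j$, we have $\|\omega_t-\omega_*\|\leq C\rho_t+o(1)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
While $\rho_t$ is small and $\|\hat V(t)-\bar V\|\leq\rho_t$, equation \eqref{eq:taylor} gives
\begin{equation*}
\hat U(t+1)=\hat U(t)+\eta\nabla\lambda_\varepsilon(\hat U(t))+O(\rho_t^r),\qquad
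\hat V(t+1)=\hat V(t)+O(\rho_t^r).
\end{equation*}
Thus $\hat U/\varepsilon$ is an Euler scheme for the flow in Lemma~\ref{lem:multilinear}, with step $\eta\varepsilon^{r-2}$ and a vanishing error in the vector field. For any $0<s<s_*$, it converges to that flow up to step $t(s)\doteq\lfloor s/(\eta\varepsilon^{r-2})\rfloor$. Until then, $\rho_t\asymp\varepsilon$ and $\hat V-\bar V=O(\varepsilon^2)$. We take $t_1=t(s)$, with $s$ chosen below.

After $t_1$, work for as long as $\rho_t<\vartheta$, $\|\hat V(t)-\bar V\|\leq\rho_t$, and $\omega_t$ stays in a small fixed neighborhood of $\omega_*$. With $k_t\doteq\eta\rho_t^{r-2}$, and using $r\geq3$,
\begin{equation*}
\frac{\rho_{t+1}}{\rho_t}=1+k_t\big(r\lambda_\varepsilon(\omega_t)+O(\rho_t)\big),\qquad
\omega_{t+1}=\omega_t+k_t\nabla_S\lambda_\varepsilon(\omega_t)+O(k_t\rho_t).
\end{equation*}
The first relation gives \eqref{eq:growth}, and hence
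\begin{equation}\label{eq:sum}
\sum_{t_1\leq j<t}\rho_j^{r-1}\lesssim\rho_t .
\end{equation}
In particular, $\|\hat V(t)-\hat V(t_1)\|\lesssim\rho_t^2$.

Let $E_t$ be the right side of \eqref{eq:PL} at $\omega_t$. The second relation gives
\begin{equation*}
E_{t+1}\leq E_t-\tfrac12k_t\|\nabla_S\lambda_\varepsilon(\omega_t)\|^2+O(k_t\rho_t^2)\leq(1-ck_t)E_t+O(k_t\rho_t^2)
\end{equation*}
for some $c>0$. Since $\rho_t$ increases, we get $E_t\leq E_{t'}\prod_{t'\leq j<t}(1-ck_j)+O(\rho_t^2)$ for $t_1\leq t'\leq t$. Therefore
\begin{equation}\label{eq:direction}
\|\omega_t-\omega_{t'}\|\lesssim\sum_{t'\leq j<t}k_j\big(\sqrt{E_j}+\rho_j\big)\lesssim\sqrt{E_{t'}}+\rho_t .
\end{equation}

The constants in these estimates after $t_1$ do not depend on $s$. Choose $\vartheta$ small, then $s$ close to $s_*$, and then $\varepsilon$ small. The provisional bounds on $\hat V$ and $\omega$ then persist until $\tau_\varepsilon$. By \eqref{eq:growth}, $\rho_t^{-(r-2)}$ falls by at least a fixed amount at each step, so $t_1\leq\tau_\varepsilon\lesssim\varepsilon^{-(r-2)}$. For the last claim, apply \eqref{eq:direction} with $t'=t(s')$, let $\varepsilon\to0$, and then let $s'\to s_*$.
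\end{proof}

The escape amplifies errors, but only by a fixed power of the growth in $\rho_t$. We chose $K$ so that a flat perturbation is smaller than this amplification. Let $W_\varepsilon^\chi$ be the orbit trained on $\bar y_\varepsilon+\chi$.

\begin{lemma}\label{lem:shadow}
For each $Y'$ there is $\vartheta'>0$ with the following property. For small $\varepsilon$, and all $\chi,\chi'$ that are flat for $\mu_\varepsilon$ and bounded by $Y'$,
\begin{equation}\label{eq:shadow}
\|W_\varepsilon^\chi(t)-W_\varepsilon^{\chi'}(t)\|\lesssim\|\chi-\chi'\|_\infty\,\rho_t^{N+1}
\qquad\text{whenever }t\leq\tau_\varepsilon\text{ and }\rho_t\leq\vartheta'.
\end{equation}
\end{lemma}

\begin{proof}
The nuclear norm of a product of two or more matrices is at most the product of their Frobenius norms. Hence $\|\nabla^2\lambda_\varepsilon(U)\|_{\op}\leq(r-1)\|\Gamma_\varepsilon\|_{\op}\|U\|^{r-2}$. For small $\vartheta'$, equation \eqref{eq:taylor} then gives $\|\nabla^2\Ls\|_{\op}\leq rs_1\rho_t^{r-2}$ on the ball of radius $\rho_t^2$ about $\hat W_\varepsilon(t)$, for all the targets in question.

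Let $d_t$ be the left side of \eqref{eq:shadow}. While both orbits stay in these balls, \eqref{eq:flat} gives
\begin{equation*}
d_{t+1}\leq\big(1+\eta rs_1\rho_t^{r-2}\big)d_t+O\big(\|\chi-\chi'\|_\infty\rho_t^K\big),\qquad d_0=0 .
\end{equation*}
Up to $t_1\lesssim\varepsilon^{-(r-2)}$ the product of the factors is bounded, so $d_t\lesssim\|\chi-\chi'\|_\infty\varepsilon^{K-r+2}$. This is \eqref{eq:shadow}, since $K-r+2=N+1$. After $t_1$, \eqref{eq:growth} and Bernoulli's inequality give
\begin{equation}\label{eq:amplify}
1+\eta rs_1\rho_t^{r-2}\leq(\rho_{t+1}/\rho_t)^N .
\end{equation}
So $d_t/\rho_t^N$ increases by at most $O(\|\chi-\chi'\|_\infty\rho_t^{r-1})$ per step, and \eqref{eq:sum} gives \eqref{eq:shadow}. The case $\chi'=0$ shows inductively that the orbits stay in the balls when $\vartheta'$ is small.
\end{proof}

We now shift time to the escape. Every sequence $\varepsilon\to0$ has a subsequence along which $\hat W_\varepsilon(\tau_\varepsilon+t)$ converges for every $t\leq0$. Fix such a subsequence, and note that it does not depend on $\xi$. Call the limit $\hat W(t)$, and from now on let $\rho_t$ be the norm of its bottleneck part. The bounds \eqref{eq:growth}, \eqref{eq:sum} and \eqref{eq:amplify} pass to the limit, and $0<\rho_t\to0$ as $t\to-\infty$.

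\begin{lemma}\label{lem:limit}
For each $\chi$ that is flat for $\mu$, gradient descent on the population loss with target $\bar y_0+\chi$ has a unique orbit $(Z^\chi(t))_{t\in\Z}$ with $Z^\chi(t)-\hat W(t)=O(\rho_t^{N+1})$ as $t\to-\infty$. For every continuous $\phi$ and every $t$, along the subsequence,
\begin{equation*}
W_\varepsilon^{(I-\Pi_\varepsilon)\phi}(\tau_\varepsilon+t)\longrightarrow Z^{(I-\Pi_0)\phi}(t).
\end{equation*}
The map $\chi\mapsto Z^\chi(t)$ is continuous. Its derivative $J(t)$ in a flat direction $\chi'$ exists, is $O(\rho_t^{N+1})$ as $t\to-\infty$, and satisfies
\begin{equation}\label{eq:variation}
J(t+1)=A_tJ(t)+\eta\nabla_W\langle\chi',f_W\rangle_\mu\big|_{W=Z^\chi(t)},\qquad A_t\doteq I-\eta\nabla^2\Ls(Z^\chi(t)).
\end{equation}
\end{lemma}

\begin{proof}
Let $d_t$ be the distance between two such orbits. By the Hessian bound above and \eqref{eq:amplify}, $d_t/\rho_t^N$ is nonincreasing for very negative $t$. It tends to zero as $t\to-\infty$, so the orbits coincide.

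By Lemma~\ref{lem:shadow}, the shifted orbits are bounded at each very negative $t$, and hence at each $t$. The loss and its derivatives converge locally uniformly to their population versions, so every limit point is an orbit of the stated kind. Uniqueness gives convergence, and taking $\phi=\chi$ gives existence.

Estimate \eqref{eq:shadow} passes to the limit. This gives continuity, and shows that the difference quotients in the direction $\chi'$ are uniformly $O(\rho_t^{N+1})$. Every limit point of these quotients solves \eqref{eq:variation}, and the same uniqueness argument shows that there is only one.
\end{proof}

Write $Z\doteq Z^{\chi_0}$ for the limiting orbit of the actual target. As $t\to-\infty$, Lemma~\ref{lem:reference} gives
\begin{equation}\label{eq:past}
Z_\ell(t)/\rho_t\to r^{-1/2}a_\ell a_{\ell-1}^\top\quad(\ell\leq r),\qquad Z_\ell(t)\to\bar W_\ell\quad(\ell>r).
\end{equation}
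By \eqref{eq:taylor}, it follows that $\Ls(Z(t))<\Ls(0)$ for very negative $t$. Define the events
\begin{equation*}
\mathcal Y\doteq\big\{\|\bar y_0+\chi_0\|_\infty\leq Y\big\},\qquad
\mathcal E\doteq\mathcal Y\cap\big\{\|Z(t)\|\leq R\text{ for all }t\in\Z\big\}.
\end{equation*}
On $\mathcal Y$, equation \eqref{eq:step} shows that a step starting in the ball of radius $R$ lowers the loss by at least $\frac{3\eta}4\|\nabla\Ls\|^2$. If $\gamma>0$, induction gives $\gamma\|Z(t)\|^{2L}\leq\Ls(0)\leq Y^2/2$ for all $t$, so $\mathcal E=\mathcal Y$.

On $\mathcal E$, the orbit converges to a critical point $Z(\infty)$, and every $A_t$ is positive definite. Moreover, on each half-line $t\geq t_0$ the loss stays below $\Ls(0)$ by a fixed margin. So $f_{Z(t)}$, and hence $Z_1(t)$, stays bounded away from zero there. In particular, $f_{Z(\infty)}\neq0$.

The following proposition is the central step. It holds for every output dimension.

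\begin{proposition}[No second strict saddle]\label{prop:transverse}
Let $Q$ be a nonzero polynomial in the weights. Almost surely on $\mathcal E$, we have $Q(Z(t))\neq0$ for all $t$, and $Z(\infty)$ is not a strict saddle.
\end{proposition}

\begin{proof}
A subset of a line has only countably many isolated points. By Fubini's theorem, any Borel set $\mathcal B$ of coefficient sequences therefore has the following property:
\begin{equation}\label{eq:isolated}
\text{a.s.\ on }\{\beta\in\mathcal B\},\text{ for each }k\text{ there are nonzero }u\to0\text{ with }\beta+ue_k\in\mathcal B .
\end{equation}
Let $J_k(t)\doteq\partial Z(t)/\partial\beta_k$, which is the derivative in the flat direction $(I-\Pi_0)\phi_k$.

\emph{The adjoint identity.} Work on $\mathcal E$, and let $\psi$ be a nonzero solution of $\psi(t)=A_t\psi(t+1)$. Then $\psi(t)\neq0$ for all $t$. By \eqref{eq:amplify}, $\psi(t)=O(\rho_t^{-N})$ as $t\to-\infty$. Hence $\langle\psi(t),J_k(t)\rangle\to0$ as $t\to-\infty$, and $\sum_{t<0}\rho_t^K\|\psi(t+1)\|<\infty$ by \eqref{eq:sum}. Pairing \eqref{eq:variation} with $\psi(t+1)$ and summing gives
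\begin{equation}\label{eq:adjoint}
\langle\psi(t),J_k(t)\rangle=\eta\,\big\langle M_t,(I-\Pi_0)\phi_k\big\rangle_\mu,\qquad
M_t\doteq\sum_{j<t}\big(Df_{Z(j)}\psi(j+1)\big)^\flat .
\end{equation}
Now $\Pi_0\phi$ is a linear function of $m_0(\phi)$. So for any odd analytic $M$ there is an odd polynomial $p$ with $\langle M,\Pi_0\phi\rangle_\mu=\langle p,\phi\rangle_\mu$ for all $\phi$. Applying \eqref{eq:total} to $M-p$ shows that
\begin{equation}\label{eq:poly}
\big\langle M,(I-\Pi_0)\phi_k\big\rangle_\mu=0\text{ for all }k\quad\Longrightarrow\quad M\text{ is a polynomial}.
\end{equation}

We check conditions a and b of Theorem~\ref{thm:nocancel} for all very negative $n$. Condition a follows from \eqref{eq:past}, Lemma~\ref{lem:multilinear}, and the fact that $\bar W$ has a density. For b, equation \eqref{eq:taylor} gives
\begin{equation*}
\|Z_1(t+1)\|^2-\|Z_1(t)\|^2\geq-2\eta\langle Z_1(t),\nabla_{W_1}\Ls\rangle=2\eta\rho_t^r\big(\lambda_0(\omega_*)+o(1)\big)>0
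\end{equation*}
as $t\to-\infty$. So $\|Z_1(t)\|$ increases strictly from zero up to some step, after which it is bounded away from zero.

\emph{Polynomial conditions.} Fix $t$. By \eqref{eq:isolated}, almost surely on $\mathcal E\cap\{Q(Z(t))=0\}$ we have $\langle\nabla Q(Z(t)),J_k(t)\rangle=0$ for every $k$. If $\nabla Q(Z(t))\neq0$, take the adjoint solution with $\psi(t)=\nabla Q(Z(t))$. Then $M_t$ is a polynomial by \eqref{eq:adjoint} and \eqref{eq:poly}. This contradicts the half-line case of Theorem~\ref{thm:nocancel}. Hence all partial derivatives of $Q$ vanish at $Z(t)$, almost surely on this event. Induction on the degree of $Q$ shows that the event is null.

In particular, since $d\geq2$, almost surely on $\mathcal E$ no row of any $Z_1(n)$ is parallel to $a_0$. By \eqref{eq:past}, the lines spanned by these rows converge to $\R a_0$ as $n\to-\infty$. They therefore eventually avoid any finite set of lines. Thus condition c of Theorem~\ref{thm:nocancel} also holds for all very negative $n$.

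\emph{Strict saddles.} Let $B$ be a positive definite matrix with top eigenvalue $\Lambda>1$, and let $P$ project onto its top eigenspace. Choose $\kappa>0$ such that $\Lambda-10\kappa$ exceeds $1$ and every other eigenvalue of $B$. Choose $\kappa'>0$ such that, in the setting of \eqref{eq:step}, $\eta\nabla^2\Ls$ varies by at most $\kappa/4$ over distances of at most $3\kappa'$. Let $\mathcal B$ be the event that $\mathcal E$ holds and
\begin{equation*}
\|A_t-B\|_{\op}\leq\kappa/2,\qquad\|Z(t)-Z(t_0)\|\leq\kappa'\qquad\text{for all }t\geq t_0 .
\end{equation*}
Countably many of the open balls of radius $\kappa/2$ about the matrices $B$ cover all such matrices. So countably many events $\mathcal B$ cover the event that $\mathcal E$ holds and $Z(\infty)$ is a strict saddle. It suffices to show that each $\mathcal B$ is null.

Suppose that $\beta$ and $\beta+ue_k$ both lie in $\mathcal B$, with $u\neq0$ small. Their orbits stay within $3\kappa'$ of each other for $t\geq t_0$. Their difference quotient $v(t)$ is therefore bounded in $t$ and satisfies
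\begin{equation*}
v(t+1)=\bar A_tv(t)+b_t,\qquad\|\bar A_t-B\|_{\op}\leq\kappa,\qquad\|b_t\|\leq b,
\end{equation*}
where $b$ does not depend on $u$. Put $p_t\doteq\|Pv(t)\|$ and $q_t\doteq\max\big(\|(I-P)v(t)\|,b/\kappa\big)$. Then
\begin{equation}\label{eq:cone}
p_{t+1}\geq\Lambda p_t-3\kappa\max(p_t,q_t),\qquad
q_{t+1}\leq(\Lambda-10\kappa)q_t+3\kappa\max(p_t,q_t).
\end{equation}
If $p_t>q_t$ at some step, this persists, and $p_t$ grows by a factor of at least $\Lambda-3\kappa>1$ at each later step. That contradicts boundedness. So $p_t\leq q_t$ throughout, and $\|v(t)\|\leq2q_{t_0}(\Lambda-7\kappa)^{t-t_0}$. By \eqref{eq:isolated} we may let $u\to0$. Almost surely on $\mathcal B$, we obtain for each $k$
\begin{equation*}
\|J_k(t)\|=O\big((\Lambda-7\kappa)^t\big)\qquad(t\to\infty).
\end{equation*}

We next construct an adjoint solution that decays faster than this. Start from a nonzero vector in $\ran P$ at a large time, and iterate $\psi(t)=A_t\psi(t+1)$ backward to $t_0$. The estimates \eqref{eq:cone} apply to this iteration with $b=0$. Hence the component in $\ran P$ remains dominant and grows by a factor of at least $\Lambda-3\kappa$ at each backward step. Normalize so that $\|P\psi(t_0)\|=1$, and take a subsequential limit as the starting time tends to infinity. This gives a nonzero solution with
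\begin{equation*}
\|\psi(t)\|\leq2(\Lambda-3\kappa)^{t_0-t}\qquad(t\geq t_0),
\end{equation*}
which we extend to all of $\Z$. For this solution, $\langle\psi(t),J_k(t)\rangle\to0$ as $t\to\infty$, for every $k$. By \eqref{eq:adjoint} and \eqref{eq:poly}, the two-sided sum $M_\infty$ is a polynomial. This contradicts Theorem~\ref{thm:nocancel}, so $\mathcal B$ is null.
\end{proof}

It remains to return from the limiting orbit to positive $\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the conclusion fails for our $\eta$. Then there are $\varepsilon_j\to0$ such that the event $\mathcal F_j$ of failure at scale $\varepsilon_j$, with $T=j$, has probability greater than $\delta$. When $\gamma>0$, failure refers to the statement without the first alternative. Realize all the targets as in \eqref{eq:split}. Since $\Pr(\mathcal Y)\geq1-\delta/2$, dominated convergence gives a contradiction once we show that, almost surely,
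\begin{equation*}
\Pr\big(\mathcal F_j\cap\mathcal Y\mid\xi',\bar W\big)\longrightarrow0 .
\end{equation*}
Every subsequence has a further subsequence to which Lemma~\ref{lem:limit} applies. So it is enough to show that, along the latter, almost every $\xi$ in $\mathcal Y$ belongs to only finitely many $\mathcal F_j$. We take $\tau=\tau_{\varepsilon_j}$, which has the required order by Lemma~\ref{lem:reference}.

If $\mathcal E$ fails, then $\gamma=0$ and $\|Z(t)\|>R$ for some $t$. The first alternative then holds for all large $j$. Now suppose that $\mathcal E$ holds.

Choose $t_-<0$ such that the limiting radius $\rho_{t_-}$ is sufficiently small. By Lemmas~\ref{lem:reference} and \ref{lem:shadow}, $\|U(t)\|\leq\delta$ for all $t\leq\tau+t_-$ and all large $j$. This proves a.

Apply Proposition~\ref{prop:transverse} with $Q$ equal to a product of maximal minors, one from each layer. Almost surely, every $Z_\ell(0)$ has full rank. Since $W(\tau)\to Z(0)$, this proves b.

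Finally, suppose that $n_L\geq2$ or $\gamma>0$. The limiting target $\bar y_0+\chi_0$ has the law of $y$, so Proposition~\ref{prop:landscape} applies to it almost surely. By Proposition~\ref{prop:transverse}, $Z(\infty)$ is not a strict saddle. Its Hessian is therefore positive definite. Choose $c>0$ and a closed ball about $Z(\infty)$, of radius at most $\min(\delta/2,1)$, on which the population Hessian is at least $2cI$. The training losses converge in $C^2$ on this ball. By \eqref{eq:step}, for large $j$ the gradient descent map is a contraction there with factor $1-\eta c$. It moves the center by $o(1)$, so it maps the ball into itself. Its fixed point $W^*$ is a local minimum with Hessian at least $cI$. For some $t_+$, the point $Z(t_+)$ lies in the interior of the ball, and so does $W(\tau+t_+)$ for large $j$. This proves c once also $j\geq\max(t_+,1/c)$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

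\subsection{Summary of Contributions}

We have followed gradient descent on a deep tanh network from vanishing initialization to convergence. For generic targets, the initialization scale controls the length of one plateau only. The transverse directions suffer no further critical-depth delay, and vector outputs do not bring back the diverging later plateaus of linear networks. For tanh networks trained with a fixed step size on generic targets, this answers the questions of \citet{Rawal2026} about delays after the first escape.

The reason is that the derivatives of a tanh network at one step of training have complex poles that no other step can cancel. The high-order part of the target can therefore move the escaping orbit off the stable set of any strict saddle. Later saddles may well exist, but the limiting orbit misses them.

\subsection{Scope and Limitations}

The theorem concerns gradient descent with a fixed step size. We have not proved it for gradient flow, and our bound on the elapsed time $\eta T$ is not uniform as $\eta\to0$. It also assumes the tanh activation, bounded inputs and no biases. It does not contradict the conjectures of \citet{Jacot2021} and \citet{Kunin2025}, which are stated for linear and two-layer networks. It shows that their common picture does not extend to deep tanh networks.

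The constant $T$ comes from compactness and may be large. In particular, it may grow with the width, or as the random part of the target shrinks toward a structured one. Training can therefore still show visible slow phases. What the theorem rules out is a later phase whose length diverges as $\varepsilon\to0$ with everything else fixed.

The minimum reached need not be global. Without the penalty, we make no claim about orbits after they leave the ball of radius $R$. For scalar outputs without the penalty, we prove full rank and exclude strict saddles, but we do not exclude degenerate limits at which hidden units have merged.

\subsection{Open Questions}

For gradient flow, the sum in Theorem~\ref{thm:nocancel} becomes an integral, and its poles spread into cuts. A version of that theorem for such integrals is the missing step toward a single-plateau law in continuous time. Activations such as SiLU and GELU raise a different issue: they satisfy $\sigma(z)-\sigma(-z)=z$, so pairs of units can compute exactly linear functions.

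A second problem is to estimate $T$. After the first escape, each unit of a wide network carries only a small share of the signal, so the network remains nearly linear. This suggests that width, rather than initialization scale, sets the duration of the later stages. A scaling law of that kind would show where the staircases of linear theory give way to the single plateau established here.

\end{document}
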